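# Chi-Square or Nothing: On the Generic Asymptotics of Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

Consider an arbitrary sequence of $d$-parameter exponential families, with no assumption of independence, mixing or a rate, and a set of canonical parameter values of positive Lebesgue measure on which the parameter can be estimated consistently. If any method consistently estimates the law of the likelihood ratio statistic on that set, then this law approaches a chi-square law with an integer number $r\le d$ of degrees of freedom, the convergence being in Lebesgue measure. In particular, limit laws, where they exist, are chi-square almost everywhere. In the same sense, Wilks' theorem with $d$ degrees of freedom, asymptotic normality of the maximum likelihood estimate, and estimability of the law of that estimate are each equivalent to Gaussian convergence of moment generating functions.

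*AMS subject classifications.* Primary 62F12; secondary 62E10, 62F40, 60E07.

*Key words and phrases.* Wilks' theorem, bootstrap, convexity, epiconvergence, level set, pivot, infinite divisibility.

**1. Introduction.** Geyer (1996) showed that pointwise convergence in law of convex objective functions carries their minimizers and level sets along with it. His Theorem 5.1 applies this to an arbitrary sequence of exponential families: Gaussian convergence of the moment generating function of the canonical statistic makes the maximum likelihood estimate asymptotically normal.

This paper asks what else can happen. At a single parameter value other limits do occur, as at the critical point of the Curie–Weiss model (Comets and Gidas, 1991), and Dereudre and Lavancier (2017) describe the limit theory for general Gibbs models as an open question. One might expect that strong dependence can produce nonstandard limits throughout a region of the parameter space, and that the bootstrap could calibrate confidence sets there when the classical approximations fail. In the sense described next, neither is possible.

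Let $\Theta\subset\mathbb R^d$ be open and convex. For each $n$ the data have law $P_{n,\theta}$ and log likelihood
$$l_n(\theta)=\theta\cdot X_n-k_n(\theta),\qquad \theta\in\Theta, \tag{1.1}$$
where $k_n$ is finite on $\Theta$ with positive definite Hessian $I_n(\theta)$. No relation between different $n$ is assumed. This covers finite-volume Markov random fields and Gibbs point processes with linear parameters, exponential random graph models, and generalized linear models with canonical link. Put
$$U_n(\theta)=\sup\nolimits_\Theta l_n-l_n(\theta). \tag{1.2}$$
The level sets of $U_n$ are the likelihood confidence sets. Let $\hat\theta_n\in\Theta$ satisfy $U_n(\hat\theta_n)\le\eta_n$ whenever the supremum is finite, where $\eta_n\to0$. Write $H_{n,\theta}$ and $G_{n,\theta}$ for the laws of $U_n(\theta)$ and $\hat\theta_n-\theta$ under $P_{n,\theta}$. Let $\Gamma_a$ be the gamma law with shape $a$ and scale one, with $\Gamma_0$ the point mass at zero. Thus $U\sim\Gamma_{r/2}$ means $2U\sim\chi^2_r$.

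Fix a Borel set $\Lambda\subset\Theta$ of finite positive Lebesgue measure. Under $\Pr_n$, let $\theta$ be uniform on $\Lambda$ and let the data have conditional law $P_{n,\theta}$. For functions of $\theta$ alone, convergence in $\Pr_n$-probability is convergence in measure on $\Lambda$.

Call $\theta$, $H_{n,\theta}$ or $G_{n,\theta}$ *estimable on* $\Lambda$ if its distance from some statistic, possibly randomized, tends to zero in $\Pr_n$-probability. Consistency at each point of $\Lambda$ suffices. For $H_{n,\theta}$ the distance is a fixed metric $\rho$ for weak convergence on $[0,\infty]$. For $G_{n,\theta}$ it is $\Delta$, the supremum of the differences between probabilities of half-spaces, which requires no choice of norming.

Suppose $\theta$ is estimable on $\Lambda$. The main theorem says that if $H_{n,\theta}$ is also estimable on $\Lambda$, then
$$\min_{r\in\{0,1,\dots,d\}}\rho(H_{n,\theta},\Gamma_{r/2})\to0\quad\text{in measure on }\Lambda. \tag{1.3}$$
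Each value of $r$ can occur. A second theorem says that the case $r=d$ is equivalent to asymptotic normality of $\hat\theta_n$, to estimability of $G_{n,\theta}$, and to Geyer's moment generating function condition with matrix norming, all understood in measure. In this sense his sufficient condition is also necessary.

The closest earlier result known to me is due to Le Cam (1973): when local experiments converge under a given norming, their limits are shift invariant at almost every parameter value. Bahadur (1964) used a related averaging argument. Beran (1997) and van Zwet and van Zwet (1999) connected estimability of a sampling distribution with local equivariance, and Mammen (1992) connected bootstrap consistency with normality for linear statistics. Here neither a norming nor convergence of experiments is assumed, and the hypothesis behind (1.3) concerns the law of a single real statistic.

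The main obstacle is that some nonnormal exponential families have an exactly pivotal likelihood ratio. They are closely related to the families with exact saddlepoint approximations, which in one dimension are the normal, gamma and inverse Gaussian (Daniels, 1980; Blæsild and Jensen, 1985). I know of no classification in higher dimensions. We show instead that, under a tail condition, a nonnormal pivotal family must have a parameter set with a one-sided direction of recession, and that such a family cannot be the local limit at typical parameter values.

Section 2 states the facts needed about a single convex function. Section 3 constructs local limits at a random parameter value. The theorems are proved in Section 4, and Section 5 shows that their qualifications are needed.

**2. Results for a Single Convex Function.** The five propositions of this section are proved in the appendix. The first two are variants of standard facts. For bounds like Proposition 2.1(a), see Fradelizi, Madiman and Wang (2016) and Pereyra (2017). Volume is denoted by $|\cdot|$, as is the Euclidean norm.

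PROPOSITION 2.1. *Let $Z$ have density $e^{-V}$ on $\mathbb R^d$, with $V$ convex, and let $A$ be the square root of its covariance matrix.*

(a) *$V(Z)-\inf V$ is stochastically no larger than $\Gamma_d$.*

(b) *For each $\delta>0$ there is an $\epsilon>0$, depending only on $\delta$ and $d$, such that with probability at least $1-\delta$ the function $g(s)=V(Z+As)-V(Z)$ satisfies*
$$g(s)\le\tfrac12\ \text{ for }|s|\le\epsilon,\qquad g(s)\ge\epsilon|s|-1/\epsilon\ \text{ for all }s. \tag{2.1}$$

PROPOSITION 2.2. *Let $K$ be a convex body and $\epsilon>0$. The set of $x\in K$ such that $x+v\in K$ and $x-\epsilon v\notin K$ for some $v$ has volume at most $\epsilon d(d+1)|K|$.*

Now let $\nu$ be a probability measure with mean zero, possibly degenerate, whose cumulant generating function $\kappa$ is finite on an open convex set $C$ containing the origin. The set $C$ need not be the largest such set. For $s\in C$ put
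$$\nu_s(dy)=e^{s\cdot y-\kappa(s)}\nu(dy),\qquad \kappa^*(y)=\sup_{t\in C}\{t\cdot y-\kappa(t)\},\qquad u(s,y)=\kappa^*(y)+\kappa(s)-s\cdot y.$$
Assume that $\kappa^*$ is finite $\nu$-almost everywhere. Let $H_s$ be the law of $u(s,\cdot)$ under $\nu_s$. It is weakly continuous in $s$. Put $m=e^{\kappa^*}\nu$, so that $\nu_s=e^{-u(s,\cdot)}m$.

Call $(\nu,C)$ *pivotal* if $H_s$ is the same law $H$ for all $s\in C$. We also need the tail condition that, for some finite $p$,
$$c(\tau):=\int e^{(1-\tau)x}H(dx)\le\tau^{-p},\qquad 0<\tau\le1. \tag{2.2}$$
The next proposition uses the structure familiar from reproductive exponential families (Barndorff-Nielsen and Blæsild, 1983).

PROPOSITION 2.3. *Suppose $(\nu,C)$ is pivotal and (2.2) holds. For $s\in C$ and $\tau>0$, the measure $\nu_{s,\tau}=e^{-\tau u(s,\cdot)}m/c(\tau)$ is a probability, and under it $\tau y$ has cumulant generating function $t\mapsto\tau[\kappa(s+t)-\kappa(s)]$ on $C-s$. Hence $\nu$ is infinitely divisible. Moreover, for every $R$,*
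$$\int_{u(s,y)\le R}\{y-\nabla\kappa(s)\}\,m(dy)=0. \tag{2.3}$$

The following rigidity result is the core of the paper.

PROPOSITION 2.4. *Suppose $(\nu,C)$ is pivotal, (2.2) holds, and the recession cone of $C$ is a linear subspace. Then $\nu$ is normal and $H=\Gamma_{r/2}$, where $r$ is the rank of the covariance of $\nu$. If $r=d$, then $C=\mathbb R^d$.*

The corresponding result for minimizers is much easier. It is in the spirit of Ferguson (1962).

PROPOSITION 2.5. *Let $(Y,T)$ be a random pair with $Y\sim\nu$. Suppose that $T$ almost surely minimizes the lower semicontinuous closure of the function equal to $\kappa(s)-s\cdot Y$ on $C$ and to $+\infty$ elsewhere. Let $G_s$ be the law of $T-s$ under the weight $e^{s\cdot Y-\kappa(s)}$. If the $G_s$, $s\in C$, are all equal, or are all centered normal, then $C=\mathbb R^d$ and $\nu$ is nondegenerate normal.*

**3. Asymptotics at a Random Parameter Value.** Throughout this section $\theta$ is estimable on $\Lambda$. Our hypotheses pass to subsets of $\Lambda$ of positive measure, and our conclusions follow from their versions on compact subsets. So we may take $\Lambda$ compact. Choose a convex body $D\subset\Theta$ with $\Lambda$ in its interior.

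Draw $\theta$ uniformly from $D$, then the data from $P_{n,\theta}$, and then $\tilde\theta$ from the posterior. Any randomization used by an estimator is counted as data. Given the data, $\theta$ and $\tilde\theta$ are independent, with a common log-concave density proportional to $e^{l_n}$ on $D$. Let $A_n$ be the square root of its covariance matrix.

Conditioning on $\theta\in\Lambda$ gives $\Pr_n$. Let $\widetilde{\Pr}_n$ be the result of conditioning on $\tilde\theta\in\Lambda$. Under $\widetilde{\Pr}_n$, the true value $\theta$ is exactly a posterior draw, given the data and $\tilde\theta$. Exchanging the two points plays the role that mass transport plays for random networks (Aldous and Lyons, 2007).

The first lemma uses only concavity of $l_n$.

LEMMA 3.1. *Under $\Pr_n$ the following hold.*

(a) *$A_n\to0$ in probability.*

(b) *For any Borel map $\phi$ from $D$ to a separable metric space, the distance between $\phi(\theta)$ and $\phi(\tilde\theta)$ tends to zero in probability.*

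(c) *The total variation distance between $\Pr_n$ and $\widetilde{\Pr}_n$ tends to zero.*

(d) *With probability tending to one, $\sup_\Theta l_n=\sup_Dl_n$ and $\hat\theta_n\in D$.*

PROOF. Let $t_n$ be a consistent estimator. A log-concave density on the line is bounded by the reciprocal of its standard deviation. Projecting on the leading eigenvector of $A_n$, we see that the posterior probability of $|\theta-t_n|\le\eta$ is at most $2\eta/\|A_n\|$. Before conditioning, therefore, the event $\{\theta\in\Lambda,\ \|A_n\|>\delta\}$ has probability at most $2\eta/\delta+o(1)$ for every $\eta>0$. This proves (a).

It follows that $\tilde\theta-\theta\to0$ in $\Pr_n$-probability. By Lusin's theorem, $\phi$ is uniformly continuous on a compact set of nearly full measure in $D$. Both $\theta$ and $\tilde\theta$ are uniform on $D$ before conditioning, so (b) follows.

Taking $\phi=1_\Lambda$ and using symmetry shows that the events $\theta\in\Lambda$ and $\tilde\theta\in\Lambda$ differ by an event whose probability tends to zero. This is (c).

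By (a), (c) and Proposition 2.1(b), with probability tending to one we have $l_n<l_n(\theta)-1$ on a sphere of fixed small radius about $\theta$. Concavity extends the inequality to all points outside the sphere, which gives (d). □

By (d) and (c), restricting the supremum in (1.2) to $D$ changes $H_{n,\theta}$ and $H_{n,\tilde\theta}$ by amounts that tend to zero in probability. We make this restriction from now on.

The norming is determined by a level set of $k_n$. Let
$$K_n=\{v:\theta+v\in D,\ k_n(\theta+v)-k_n(\theta)-v\cdot\nabla k_n(\theta)\le1\}.$$
Let $B_n$ be the positive definite matrix that maps the unit ball onto the John ellipsoid of the convex hull of $K_n\cup-K_n$. The image of this hull under $B_n^{-1}$ then lies between the balls of radii $1$ and $\sqrt d$. Define
$$\kappa_n(s)=k_n(\theta+B_ns)-k_n(\theta)-B_ns\cdot\nabla k_n(\theta)$$
when $\theta+B_ns\in D$, and $\kappa_n(s)=+\infty$ otherwise. Both $B_n$ and $\kappa_n$ depend on $\theta$ only. Put
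$$Y_n=B_n\{X_n-\nabla k_n(\theta)\},\qquad S_n=B_n^{-1}(\tilde\theta-\theta),\qquad T_n=B_n^{-1}(\hat\theta_n-\theta).$$
On its domain, $\kappa_n$ is the cumulant generating function of $Y_n$ given $\theta$. The local objective function is
$$g_n(s)=\kappa_n(s)-s\cdot Y_n,$$
which equals $l_n(\theta)-l_n(\theta+B_ns)$ where it is finite.

Convex functions are given the topology of epiconvergence, for which we use three known facts.

- The lower semicontinuous convex functions form a compact metrizable space (Geyer, 1996, Section 2).
- If the limit is finite on an open set, convergence is locally uniform away from the boundary of its domain (Rockafellar and Wets, 1998, Theorem 7.17).
- If the limit is proper and has compact level sets, then infima converge and cluster points of approximate minimizers are minimizers (Geyer, 1996, Propositions 2.1 and 2.4).

LEMMA 3.2. *Under $\Pr_n$, $B_n\to0$ in probability and $(Y_n,T_n)$ is tight. Every subsequence has a further subsequence along which*
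$$\bigl(\kappa_n,Y_n,S_n,U_n(\theta),H_{n,\theta},H_{n,\tilde\theta}\bigr)\xrightarrow{\mathcal L}\bigl(\kappa,Y,S,u(0,Y),H_0,H_S\bigr).$$
*Almost surely, the interior $C$ of the domain of $\kappa$ contains the origin, and on $C$ the function $\kappa$ is the cumulant generating function of a centered law $\nu$. The objects $u$ and $H_s$ are those of Section 2 for this random pair $(\nu,C)$. Given $\kappa$, the vector $Y$ has law $\nu$. The function $g(s)=\kappa(s)-s\cdot Y$ has compact level sets, and given $(\kappa,Y)$ the vector $S$ has density proportional to $e^{-g}$.*

PROOF. We first compare $A_n$ with $B_n$. For $s\in B_n^{-1}K_n$, the variable $s\cdot Y_n$ has conditional mean zero and $E(e^{s\cdot Y_n}\mid\theta)\le e$. Hence $E(|s\cdot Y_n|\mid\theta)\le2e$. This bound extends to the symmetric convex hull, and so to the unit ball. Thus $Y_n$ is tight.

By Lemma 3.1(c) and Proposition 2.1(b), with probability at least $1-\delta-o(1)$ the function $s\mapsto g_n(B_n^{-1}A_ns)$ satisfies (2.1). Work on this event. Since $\kappa_n\ge0$,
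$$\kappa_n(s)\le g_n(s)+g_n(-s). \tag{3.1}$$
So $A_ns\in K_n$ for $|s|\le\epsilon$, which gives $\|B_n^{-1}A_n\|\le\sqrt d/\epsilon$. Conversely, for $v\in K_n$,
$$\epsilon|A_n^{-1}v|-1/\epsilon\le g_n(B_n^{-1}v)\le1+\sqrt d\,|Y_n|.$$
The resulting bound on $|A_n^{-1}v|$ extends to the symmetric convex hull of $K_n$. Therefore $B_n^{-1}A_n$ and its inverse are both tight.

It follows that $B_n\to0$. It also follows that, for every $\delta$, the function $g_n$ itself satisfies (2.1) for some fixed $\epsilon$ with probability at least $1-\delta-o(1)$. In particular $T_n$ is tight.

By compactness and the Skorohod theorem, we may suppose that $\kappa_n\to\kappa$ almost surely along a subsequence. The condition $\kappa\le1$ on a given ball is closed under epiconvergence. So (3.1) shows that $0\in C$ almost surely. The continuity theorem for moment generating functions now shows that the conditional law of $Y_n$ converges to a centered law $\nu$.

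If $s_n\to s\in C$, then $e^{s_n\cdot Y_n}$ is conditionally uniformly integrable, because $(1+\eta)s\in C$ for small $\eta>0$. Hence $\kappa$ is the cumulant generating function of $\nu$ on all of $C$, and the law of $Y_n$ at the local parameter $s_n$ converges to $\nu_s$.

The lower bound in (2.1) is also a closed condition. So almost surely $\kappa(s)-s\cdot y$ has compact level sets for $\nu$-almost every $y$. For such $y$ and any $y_n\to y$, infima converge, that is, $\kappa_n^*(y_n)\to\kappa^*(y)$. By the extended continuous mapping theorem, the law of $U_n$ at the local parameter $s_n$ converges to $H_s$ whenever $s_n\to s\in C$.

For the same $y_n$, the functions $\kappa_n(s)-s\cdot y_n$ vanish at zero, have bounded infima, and eventually exceed one on a fixed large sphere. By convexity they eventually share a lower bound that grows linearly in $|s|$. Dominated convergence then gives convergence of the posterior densities in $L^1$. Since $S\in C$ almost surely, the joint convergence follows. □

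**4. Confidence Sets and Estimators.** Before any limit is assumed, concavity alone gives a bound. On average over $\Lambda$, doubling the degrees of freedom is always enough.

THEOREM 4.1. *Consider any sequence of dominated models with jointly measurable densities and log likelihoods concave on $\Theta$, the value $-\infty$ being allowed. If $\theta$ is estimable on $\Lambda$, then for every $t>0$*
$$\limsup_n\ \Pr\nolimits_n\{2U_n(\theta)>t\}\le\Pr(\chi^2_{2d}>t).$$

PROOF. Under $\widetilde{\Pr}_n$, with the supremum taken over $D$, this is Proposition 2.1(a). Now apply Lemma 3.1(c) and (d). □

No such bound holds uniformly in $\theta$. For logistic regression with $n\ge d\ge3$, the worst-case quantiles have order $d\log(en/d)$ (Chardon, Pathak and Zhivotovskiy, 2026).

We return to the exponential families (1.1).

THEOREM 4.2. *If $\theta$ and $H_{n,\theta}$ are estimable on $\Lambda$, then (1.3) holds.*

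PROOF. Take any limit supplied by Lemma 3.2, and write $H=H_0$ and $U=u(0,Y)$. It suffices to check that the three hypotheses of Proposition 2.4 hold almost surely.

*The limit is pivotal.* Let $\hat H_n$ estimate $H_{n,\theta}$. By symmetry, $\rho(\hat H_n,H_{n,\tilde\theta})\to0$ under $\widetilde{\Pr}_n$, and by Lemma 3.1(c) also under $\Pr_n$. Hence
$$\rho(H_{n,\theta},H_{n,\tilde\theta})\to0 \tag{4.1}$$
in probability, and $H_S=H$ almost surely. The conditional density of $S$ is positive on $C$, and $H_s$ is continuous in $s$. So $H_s=H$ for all $s\in C$.

*The tail condition holds.* Let $\phi\ge0$ be a continuous function on the compact space of laws on $[0,\infty]$. By (4.1) and Lemma 3.1(c), for uniformly bounded random variables $Z_n$,
$$E_n\{\phi(H_{n,\theta})Z_n\}-\tilde E_n\{\phi(H_{n,\tilde\theta})Z_n\}\to0. \tag{4.2}$$
Take $Z_n=\psi(U_n(\theta))$ with $\psi$ bounded, continuous and nondecreasing. In the second expectation, condition on the data and $\tilde\theta$ and use Proposition 2.1(a). In the limit,
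$$E\Bigl\{\phi(H)\int\psi\,dH\Bigr\}\le E\phi(H)\int\psi\,d\Gamma_d.$$
Thus $H$ is almost surely stochastically no larger than $\Gamma_d$. This gives (2.2) with $p=d$.

*The recession cone is a subspace.* Fix $R,\epsilon>0$, and let $L_R=\{x\in D:U_n(x)\le R\}$. Contraction by one half about a maximizer of $l_n$ shows that $|L_{2R}|\le2^d|L_R|$. Write $\bar g_n=g_n-\inf g_n$, and let $F_n$ be the event
$$\bar g_n(0)<R,\quad\text{and for some }v,\quad \bar g_n(v)<2R<\bar g_n(-\epsilon v).$$
On $F_n$, the point $\theta$ belongs to the exceptional set of Proposition 2.2 for $K=L_{2R}$. Multiplying the posterior density by $e^{U_n}$ makes it constant on $D$. With $b=2^dd(d+1)$, we therefore have
$$\tilde E_n\{e^{U_n(\theta)}1_{F_n}\mid\text{data},\tilde\theta\}\le b\epsilon\,\tilde E_n\{e^{U_n(\theta)}1_{[U_n(\theta)\le R]}\mid\text{data},\tilde\theta\}.$$

Define $F$ in the same way from $g$. In a Skorohod representation, $F$ implies $F_n$ for large $n$. Indeed, epiconvergence gives $v_n\to v$ with $\bar g_n(v_n)\to\bar g(v)$, and then $\liminf\bar g_n(-\epsilon v_n)\ge\bar g(-\epsilon v)$. So (4.2) and Fatou's lemma give
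$$E\{\phi(H)e^U1_F\}\le b\epsilon\,E\{\phi(H)w(R)\},\qquad w(R)=\int_{[0,R]}e^xH(dx).$$
This inequality extends to all nonnegative Borel $\phi$.

Let $m_R$ be the restriction of $m$ to $\{\kappa^*\le R\}$, divided by its mass $w(R)$, and put $m_R=0$ if that mass vanishes. For fixed $\kappa$, regard $F$ as a set of values of $Y$. Taking $\phi=1/w(R)$ where $w(R)>0$ yields
$$E\,m_R(F)\le b\epsilon. \tag{4.3}$$

Suppose the recession cone of $C$ is not a subspace. Then there is a $v$ with $tv\in C$ for all $t\ge0$ and $\kappa(-\epsilon v)=+\infty$. On $\{\kappa^*\le R\}$,
$$v\cdot y\le\{R+\kappa(tv)\}/t\qquad\text{for every }t>0.$$
So the positive part of $v\cdot y$ is uniformly $o(R)$ there as $R\to\infty$. By (2.3), $v\cdot y$ has mean zero under $m_R$, and hence $\int|v\cdot y|\,dm_R=o(R)$. With $m_R$-probability tending to one, therefore,
$$\bar g(v)\le R+\kappa(v)+|v\cdot y|<2R,$$
while $\bar g(-\epsilon v)=+\infty$.

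Let $R\to\infty$ along a sequence that avoids the atoms of the law of $U$. Then $m_R(F)\to1$ almost surely on the event that the recession cone is not a subspace. By (4.3) and Fatou's lemma, this event has probability at most $b\epsilon$. Since $\epsilon$ is arbitrary, its probability is zero. □

Since $\chi^2_r$ is stochastically no larger than $\chi^2_d$, the theorem has a practical reading. Whenever any method learns the law of the likelihood ratio on $\Lambda$, the usual $\chi^2_d$ confidence sets already have at least their nominal asymptotic coverage, in measure on $\Lambda$.

THEOREM 4.3. *Suppose $\theta$ is estimable on $\Lambda$. The following are equivalent, all limits being in measure on $\Lambda$.*

(a) *$\rho(H_{n,\theta},\Gamma_{d/2})\to0$.*

(b) *$\inf_\Sigma\Delta(G_{n,\theta},N(0,\Sigma))\to0$, where $\Sigma$ ranges over covariance matrices.*

(c) *$G_{n,\theta}$ is estimable on $\Lambda$.*

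(d) *$I_n(\theta)^{-1}\to0$, and for every $s\in\mathbb R^d$*
$$\log E_{n,\theta}\exp\bigl[s\cdot I_n(\theta)^{-1/2}\{X_n-\nabla k_n(\theta)\}\bigr]\to\tfrac12|s|^2. \tag{4.4}$$

*When they hold, $N(0,I_n(\hat\theta_n)^{-1})$ consistently estimates $G_{n,\theta}$.*

PROOF. Assume (d). Every subsequence has a further subsequence along which (d) holds at almost every $\theta$ for all rational $s$. At such a $\theta$, the functions $l_n(\theta)-l_n(\theta+I_n(\theta)^{-1/2}s)$ converge in law to $\frac12|s|^2-s\cdot Z$, with $Z$ standard normal. By Geyer (1996, Lemma 3.1 and Theorem 3.2), their approximate minimizers and infima converge to $Z$ and $-\frac12|Z|^2$. This gives (a) and (b).

Convergent cumulant generating functions have locally uniformly convergent derivatives. So $I_n(\theta)^{-1/2}I_n(\hat\theta_n)I_n(\theta)^{-1/2}$ tends to the identity. This gives (c) and the last assertion.

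For the converses, we show that in every limit from Lemma 3.2, $C=\mathbb R^d$ and $\nu$ is nondegenerate normal. Under (a), the law $H_{n,\theta}$ is trivially estimable. The claim then follows from the proof of Theorem 4.2 and the case $r=d$ of Proposition 2.4.

Assume (b) or (c). Let $\lambda_n$ be the conditional law of $(Y_n,T_n)$ given $\theta$. These random measures are tight because their means are. Include them in the Skorohod construction of Lemma 3.2, so that $\lambda_n\to\lambda$. Limits of approximate minimizers are minimizers, so almost surely $\lambda$ is the law of a pair $(Y,T)$ as in Proposition 2.5.

The images of $G_{n,\theta}$ and $G_{n,\tilde\theta}$ under $B_n^{-1}$ converge to $G_0$ and $G_S$, by the uniform integrability noted in Lemma 3.2. The distance $\Delta$ is invariant under $B_n^{-1}$. Under (c), the argument for (4.1) gives $G_S=G_0$. Under (b), Lemma 3.1(c) shows that $G_S$ is centered normal. Since $G_s$ is continuous in $s$, Proposition 2.5 applies in either case.

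Finally, $\nabla^2\kappa_n(0)=B_nI_n(\theta)B_n$ converges to the positive definite covariance of $\nu$. As $B_n\to0$, we get $I_n(\theta)^{-1}\to0$. The vectors $v_n=B_n^{-1}I_n(\theta)^{-1/2}s$ satisfy $v_n\cdot\nabla^2\kappa_n(0)v_n=|s|^2$, so they are tight. With probability tending to one, the left side of (4.4) is $\kappa_n(v_n)$. Locally uniform convergence of $\kappa_n$ to its quadratic limit now gives (4.4). □

COROLLARY 4.4. *Suppose $\theta$ is estimable on $\Lambda$.*

(a) *If $2U_n(\theta)$ converges in law under $P_{n,\theta}$ for each $\theta\in\Lambda$, then for almost every such $\theta$ the limit is $\chi^2_{r(\theta)}$ with $r(\theta)\in\{0,\dots,d\}$.*

(b) *Let $M_n$ be invertible matrices not depending on $\theta$. Suppose that for each $\theta\in\Lambda$ the law of $M_n(\hat\theta_n-\theta)$ converges to a law giving no mass to hyperplanes. Then the limit is centered normal for almost every such $\theta$, and the statements of Theorem 4.3 hold.*

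PROOF. Apply Lemma 3.1(b) to the map that sends $\theta$ to the limit law, extended by a constant off $\Lambda$. In (a), the limit law evaluated at a posterior draw is then a consistent randomized estimator of $H_{n,\theta}$, and Theorem 4.2 applies.

In (b), weak convergence to a law giving no mass to hyperplanes is equivalent to convergence in $\Delta$ (Ranga Rao, 1962). The same argument therefore gives Theorem 4.3(c). By Theorem 4.3(b), almost every limit is a weak limit of centered normal laws, and so is centered normal. □

There is also a version with no sample size, in the spirit of Geyer (2013).

COROLLARY 4.5. *For each $d$ and $\epsilon>0$ there is a $\delta>0$ with the following property. Take any $d$-parameter exponential family defined on a neighborhood of a convex body $D$. Let $\theta$ be uniform on $D$, and let $H_\theta$ be the law of $\sup_Dl-l(\theta)$ given $\theta$. If some statistic $\hat H$ has $E\rho(\hat H,H_\theta)\le\delta$, then*
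$$E\min_{r\in\{0,\dots,d\}}\rho(H_\theta,\Gamma_{r/2})\le\epsilon.$$

PROOF. Otherwise choose counterexamples with $\delta=1/n$ and bodies $D_n$, and put $\Lambda=D=D_n$. Then $\Pr_n=\widetilde{\Pr}_n$, and the supremum is already over $D$. The construction of the limit in Lemma 3.2 and the proof of Theorem 4.2 use nothing else from Lemma 3.1, and their constants do not depend on $D$. They give (1.3), a contradiction. □

**5. Examples.**

*Example 1.* Let $d=1$ and observe an integer $J$ with
$$P_{n,\theta}(J=j)\propto\exp\{-a_n(j-n\theta)^2\},\qquad a_n\ge1.$$
This is an exponential family in $\theta$, and $J/n$ is consistent.

Take $a_n=n^3$. By the Borel–Cantelli lemma, for almost every $\theta$ the distance from $n\theta$ to $\mathbb Z+\frac12$ is eventually at least $n^{-2}$. Then one value of $J$ has probability tending to one. Since $U_n(\theta)$ is at most minus the log probability of the observed value, it tends to zero in probability. The product of $d-r$ such families with $r$ normal location families has the limit $\chi^2_r$ almost everywhere. So every $r$ in Theorem 4.2 occurs.

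Now take $a_n=1$. Then $H_{n,\theta}$ is a continuous function of $n\theta$ modulo one. It ranges over a compact set of discrete laws, none of which is the point mass at zero. By Theorem 4.2, no method estimates it consistently on any set of positive measure, although $\theta$ itself is estimated at rate $1/n$.

*Example 2.* Concavity cannot replace the exponential family assumption. Observe $\theta+Z/n$, where $Z$ has density proportional to $e^{-|z|^p}$ on $\mathbb R^d$ and $p\ge1$. The log likelihood is concave, and $U_n(\theta)=|Z|^p\sim\Gamma_{d/p}$ for every $\theta$. Every real number of degrees of freedom in $(0,2d]$ arises this way. The case $p=1$ shows that Theorem 4.1 is sharp.

*Example 3.* Estimability of $\theta$ is needed in Theorems 4.2 and 4.3. Use the same family for every $n$. For one exponential observation with unknown rate, $U$ is distributed as $W-1-\log W$ with $W$ standard exponential, whatever the rate. The mean of $2U$ is twice Euler's constant, which is not an integer. For one inverse Gaussian observation with known shape, $2U$ is exactly $\chi^2_1$ (Shuster, 1968), but the estimate is not normal. Both parameter sets are half-lines, so the recession hypothesis of Proposition 2.4 is also needed.

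The same families show that exceptional parameter values exist. Let $W$ be exponential or inverse Gaussian, and let $W_n$ be $W$ conditioned on $W\le n$. Consider the exponential family on $\Theta=\mathbb R$ in which, at $\theta=0$,
$$X_n=nW_n+\sqrt n\,Z,$$
with $Z$ an independent standard normal variable. Since $k_n''\ge n$, Chernoff's bound makes the maximum likelihood estimate consistent everywhere.

Here $k_n(s/n)$ converges to the cumulant generating function of $W$. By Geyer's theorem, at $\theta=0$ the variables $n\hat\theta_n$ and $U_n(0)$ converge in law to their counterparts for the single observation $W$. In the exponential case the limit of $2U_n(0)$ is not $\chi^2_r$ for any integer $r$. In the inverse Gaussian case Wilks' theorem holds at $\theta=0$, but asymptotic normality fails there.

**6. Discussion.** The results do not assert that a limit law exists in any given model, and Example 1 shows that it need not. They determine what the answer can be. For a Gibbs model of the form (1.1) whose parameter is estimable, a limit law other than chi-square can occur on a critical surface but cannot persist through an open phase.

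Three restrictions should be kept in mind. Theorems 4.2 and 4.3 give convergence in measure, and hence almost everywhere only along subsequences. Corollary 4.4(b) assumes a norming free of $\theta$, although Theorem 4.3 needs no norming at all. Curved families, misspecified likelihoods and profile likelihood ratios are not treated.

Extended-real-valued convex functions are essential to the argument, even though every $k_n$ is smooth. A sharp phase transition near $\theta$ becomes a constraint in the local limit, and most of the work lies in showing which constraints are compatible with a pivotal likelihood ratio.

## APPENDIX

*Proof of Proposition 2.1.* Let $v(x)$ be the volume of $\{V\le\inf V+x\}$. By convexity, $v(x)/x^d$ is nonincreasing. For $t>0$, the odds of the event $V(Z)-\inf V>t$ are
$$\int_t^\infty\{v(x)-v(t)\}e^{-x}dx\Big/\int_0^\infty v(\min(x,t))e^{-x}dx.$$
Replacing $v(x)$ by $v(t)(x/t)^d$ cannot decrease the numerator or increase the denominator, and it produces the odds under $\Gamma_d$. This proves (a).

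For (b), an affine change of variables makes the mean zero and $A$ the identity. The density $f$ then satisfies $f(z)\le\beta e^{-\alpha|z|}$ with positive constants depending only on $d$ (Kim and Samworth, 2016, Theorem 2).

Choose $\eta>0$ so that $\int\min(\eta,\beta e^{-\alpha|z|})\,dz<\delta/2$. The convex set $K=\{f\ge\eta\}$ has probability at least $1-\delta/2$ and lies in a fixed ball, which bounds its surface area. So for some $\eta'>0$ depending only on $d$ and $\delta$, with probability at least $1-\delta$ the ball of radius $\eta'$ about $Z$ lies in $K$.

On that event $g(s)\le\log(\beta/\eta)$ for $|s|\le\eta'$. Convexity and $g(0)=0$ give the first bound in (2.1). The second follows from $g(s)\ge\alpha|Z+s|-\log(\beta/\eta)$ and the bound on $|Z|$. □

*Proof of Proposition 2.2.* We may assume $\epsilon<1/(d+1)$. Put the centroid at the origin, so that $-K\subset dK$ by Minkowski's theorem. Let $a=(1-\epsilon d)/(1+\epsilon)$. If $x\in aK$ and $x+v\in K$, then
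$$x-\epsilon v=(1+\epsilon)x-\epsilon(x+v)\in\{(1+\epsilon)a+\epsilon d\}K=K.$$
The exceptional set thus lies in $K\setminus aK$, and $1-a^d\le\epsilon d(d+1)$. □

*Proof of Proposition 2.3.* Pivotality says that the image of $m$ under $u(s,\cdot)$ is $e^xH(dx)$ for every $s\in C$. So $\int e^{-\tau u(s,y)}m(dy)=c(\tau)$. Apply this at $s+t$, using
$$u(s+t,y)=u(s,y)+\kappa(s+t)-\kappa(s)-t\cdot y.$$
This gives the stated cumulant generating function. Taking $s=0$ shows that $\nu$ is infinitely divisible.

Under $\nu_{s,\tau}$, the vector $y$ therefore has mean $\nabla\kappa(s)$ and covariance $\nabla^2\kappa(s)/\tau$. In particular,
$$\int\{y-\nabla\kappa(s)\}e^{-\tau u(s,y)}m(dy)=0,\qquad\tau>0. \tag{A.1}$$
Uniqueness of Laplace transforms gives (2.3). □

LEMMA A.1. *Suppose $d\ge1$, the covariance of $\nu$ is nonsingular, and $C$ is bounded. Then $(\nu,C)$ cannot be pivotal and satisfy (2.2).*

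PROOF. Suppose it is pivotal and satisfies (2.2). By Proposition 2.3, $\int|y|^2dm\ge c(\tau)\operatorname{tr}\nabla^2\kappa(0)/\tau$. Since $c(\tau)\ge1$ for $\tau\le1$,
$$\int|y|^2\,m(dy)=\infty. \tag{A.2}$$
We contradict this in three steps. The letter $b$ denotes a finite constant that may change from line to line.

*Step 1: $m$ is finite.* Since $\kappa\ge0$ and $C$ is bounded, $0\le u(0,y)\le b|y|$. The law of $u(s,\cdot)$ under $\nu_{s,\tau}$ does not depend on $s$. Evaluating at $s=0$, we obtain a constant $b_0$ with
$$\int u(s,y)^2\,\nu_{s,\tau}(dy)\le b_0/\tau,\qquad s\in C,\ \tau>0. \tag{A.3}$$
Hence $-c'(\tau)/c(\tau)=\int u\,d\nu_{s,\tau}\le(b_0/\tau)^{1/2}$, which is integrable at zero. So $m(\mathbb R^d)=c(0+)<\infty$.

*Step 2: every power of $|\nabla\kappa|$ is integrable over $C$.* Suppose $s$, $s+v$ and $s-av$ lie in $C$, with $a>0$. Put $z=v\cdot\{y-\nabla\kappa(s)\}$ and $u=u(s,y)$. Since $u(s+v,y)$ and $u(s-av,y)$ are nonnegative, there is a constant $h$, independent of $y$, with $z\le u+h$ and $-az\le u+h$. Multiplying the two nonnegative differences gives
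$$az^2\le(u+h)^2+(a-1)z(u+h).$$
The last term has mean zero under $\nu_{s,\tau}$, by (A.1) and its derivative in $\tau$. Integrate, multiply by $\tau$, and let $\tau\to0$. By (A.3),
$$a\;v\cdot\nabla^2\kappa(s)v\le b_0.$$

Choose $\eta>0$ with $-\eta\bar C\subset C$. For $x\in\partial C$ and $0\le t<1$, take $s=tx$, $v=(1-t)x/2$ and $a=2\eta/(1-t)$. Then $x\cdot\nabla^2\kappa(tx)x\le b/(1-t)$. Since $\nabla\kappa(0)=0$,
$$0\le x\cdot\nabla\kappa(tx)\le b\log\frac1{1-t}.$$
Convexity and $\kappa\ge0$ give $q\cdot\nabla\kappa(s)\le\kappa(q)+s\cdot\nabla\kappa(s)$ for $q\in C$. Letting $q$ range over a small ball about the origin, we get
$$|\nabla\kappa(tx)|\le b\Bigl(1+\log\frac1{1-t}\Bigr).$$
As $|tC|=t^d|C|$, this proves the claim.

*Step 3: a bound on the density of $m$.* Let $\Sigma$ be the Gaussian covariance and $\Pi$ the Lévy measure of $\nu$. The Lévy–Khintchine formula for $\kappa$ (Sato, 1999, Theorem 25.17) gives, for $s\in C$,
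$$\nabla^2\kappa(s)=\Sigma+\int yy^{\mathsf T}e^{s\cdot y}\,\Pi(dy)\ \ge\ \Sigma+\int yy^{\mathsf T}e^{-b|y|}\,\Pi(dy).$$
The right side is positive definite, so $\kappa$ is strongly convex on $C$. Consequently $\kappa^*$ has a Lipschitz gradient, with values in $\bar C$. Also, the set $\{s\in C:u(s,y)\le\gamma\}$ has diameter at most $b\sqrt\gamma$ for every $y$.

The number $w(\gamma)=m\{u(s,\cdot)\le\gamma\}$ does not depend on $s$. Integrating it over $s\in C$ and using Step 1 gives $w(\gamma)\le b\gamma^{d/2}$.

Fix $x\in\mathbb R^d$ and let $s=\nabla\kappa^*(x)$. As $t\uparrow1$, $u(ts,y)$ tends to $\kappa^*(y)-\kappa^*(x)-s\cdot(y-x)$. By Fatou's lemma,
$$m\{y:\kappa^*(y)-\kappa^*(x)-\nabla\kappa^*(x)\cdot(y-x)<\gamma\}\le b\gamma^{d/2}. \tag{A.4}$$
The set in (A.4) contains a ball about $x$ whose radius is a fixed multiple of $\sqrt\gamma$. So $m$ has a bounded density $f$.

Let $x$ be a Lebesgue point of $f$ at which $\nabla\kappa^*$ has a derivative $Q(x)$. For fixed $\eta>0$ and small $\gamma$, the set in (A.4) contains the ellipsoid
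$$\tfrac12(y-x)\cdot\{Q(x)+\eta\,\mathrm{Id}\}(y-x)<\gamma.$$
Letting $\gamma\to0$ and then $\eta\to0$ gives $f(x)^2\le b\det Q(x)$.

Each $s\in C$ has the single preimage $\nabla\kappa(s)$ under $\nabla\kappa^*$, and $\partial C$ is a null set. The area formula and Step 2 therefore give
$$\int(1+|x|)^{d+5}f(x)^2\,dx\le b\int_C(1+|\nabla\kappa(s)|)^{d+5}\,ds<\infty.$$
By the Cauchy–Schwarz inequality, $\int|x|^2f(x)\,dx<\infty$. This contradicts (A.2). □

*Proof of Proposition 2.4.* By hypothesis, $C$ is the sum of a subspace and a bounded set. The same is true of its orthogonal projection on the span of the support of $\nu$, and $\kappa$ and $u$ depend on $s$ only through that projection. So we may assume that the covariance of $\nu$ is nonsingular, the case of a point mass being trivial. Write $C=M+C_0$, where $M$ is a subspace and $C_0\subset M^\perp$ is bounded.

We first show that the Lévy measure $\Pi$ is carried by $M^\perp$. Let $Y_\tau$ have the law of $\tau y$ under $\nu_{0,\tau}$. By Proposition 2.3, these laws form the convolution semigroup of $\nu$. For bounded continuous $\psi$ vanishing near the origin, $\tau^{-1}E\psi(Y_\tau)\to\int\psi\,d\Pi$ as $\tau\to0$ (Sato, 1999, Corollary 8.9).

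Fix a nonzero $v\in M$ and $a>0$, and put
$$h(\tau)=\tau\inf\{\kappa^*(y):|v\cdot y|>a/\tau\}.$$
For every $t>0$ we have $h(\tau)\ge ta-\tau\max\{\kappa(tv),\kappa(-tv)\}$. So $h(\tau)\to\infty$ as $\tau\to0$. Comparing the densities of $\nu_{0,\tau}$ and $\nu_{0,\tau/2}$ gives
$$\Pr(|v\cdot Y_\tau|>a)\le e^{-h(\tau)/2}\,\frac{c(\tau/2)}{c(\tau)}\,\Pr(|v\cdot Y_{\tau/2}|>a/2).$$
The last probability is $O(\tau)$. By (2.2), $c(\tau/2)/c(\tau)\le2^{p+1}$ for infinitely many $\tau$ of the form $2^{-j}$. Along these, the left side is $o(\tau)$. Hence $\Pi\{|v\cdot y|>a\}=0$, as claimed.

Thus $Y\sim\nu$ is the sum of a normal vector and an independent vector with values in $M^\perp$. Its component $Y_1$ in $M$ is nondegenerate normal. Its component in $M^\perp$ can be written $QY_1+Y_2$, with $Q$ linear and $Y_2$ independent of $Y_1$. For $s=s_1+s_2\in M+C_0$,
$$s\cdot Y=(s_1+Q^{\mathsf T}s_2)\cdot Y_1+s_2\cdot Y_2.$$
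For fixed $s_2$, the vector $s_1+Q^{\mathsf T}s_2$ ranges over all of $M$. So the family is the product of a normal location family on $M$ and the family generated by $Y_2$ on $C_0$.

Accordingly, $u$ is the sum of a $\Gamma_{\dim M/2}$ variable and an independent nonnegative variable from the second factor. Dividing Laplace transforms shows that the second factor is pivotal. It inherits (2.2), and the covariance of $Y_2$ is nonsingular on $M^\perp$. By Lemma A.1, $M^\perp=\{0\}$. All the assertions follow. □

*Proof of Proposition 2.5.* Let $Q_s$ be the law of $T$ under the weight $e^{s\cdot Y-\kappa(s)}$. These laws are mutually absolutely continuous, so they have a common support $F\subset\bar C$. In the first case $F+s=F$ for all $s\in C$. In the second, $F$ is an affine subspace containing $C$. Either way $F=\mathbb R^d$, and so $C=\mathbb R^d$. Hence $Y=\nabla\kappa(T)$, and
$$\log\frac{dQ_s}{dQ_0}(t)=s\cdot\nabla\kappa(t)-\kappa(s). \tag{A.5}$$

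In the first case $Q_s$ is the translate of $Q_0$ by $s$. Composing translations by $s$ and $v$ in (A.5) gives
$$v\cdot\{\nabla\kappa(t)-\nabla\kappa(t-s)\}=\kappa(s+v)-\kappa(s)-\kappa(v)$$
for $Q_0$-almost every $t$, and by continuity for every $t$. Differentiating in $t$ shows that $\nabla^2\kappa$ is constant.

In the second case (A.5) is a polynomial in $t$ of degree at most two. So $\kappa$ is a convex polynomial of degree at most three, and therefore quadratic.

In both cases, if $\nabla^2\kappa$ annihilated some $s\ne0$, then (A.5) would give $Q_s=Q_0$. This is impossible for a nontrivial translate, and impossible for normal laws with different means. □
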